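# Unavoidable Spurious Minimizers in Lifted Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatz, Leyffer, Schlöder and Bock restore MPCC-LICQ in the KKT reformulation of a bilevel program by adding lifting variables and penalizing them. We show that no regularization of this kind can exclude spurious local minimizers in general. We allow any number of new variables, any smooth dependence of the data on them, any smooth penalty, and further constraints on the new variables alone. For each $k\ge7$ we construct a bilevel program with two upper-level variables, a strongly convex quadratic lower level with $k$ bounds, and a convex reduced objective. Every lifting of it that is sufficiently close to the original problem and satisfies MPCC-LICQ has local minimizers near each of $2^{k-5}$ fixed nonstationary points. For this class of programs the count is optimal up to a factor of 32. For affine MPCCs, such unavoidable points can occur when the active constraint gradients have rank deficiency two, but not when the deficiency is at most one.

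**Key words.** bilevel optimization, complementarity constraints, lifting, MPCC-LICQ, spurious local minimizers, lower bounds.

**AMS subject classifications.** 90C26, 90C30, 90C31, 90C33

## 1. Introduction

We study bilevel programs of the form

$$
\underset{x,y}{\text{minimize}}\ F(x,y)\quad\text{subject to}\quad y=\operatorname*{argmin}_{y'\ge0} f(x,y'),\tag{1.1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^k$, the function $F$ is affine, and $f$ is quadratic and strongly convex in $y$. The lower level has a unique solution $y(x)$, at which the linear independence constraint qualification (LICQ) and the strong second-order condition (SSOC) hold. We call $\phi(x)=F(x,y(x))$ the *reduced objective*. Problem (1.1) is equivalent to the mathematical program with complementarity constraints (MPCC)

$$
\underset{x,y,z}{\text{minimize}}\ F(x,y)\quad\text{subject to}\quad \nabla_yf(x,y)-z=0,\quad 0\le z\perp y\ge0.\tag{1.2}
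$$

Much of the theory of MPCCs, including the local analysis of SQP methods [3], assumes MPCC-LICQ. Hatz, Leyffer, Schlöder and Bock [5] observed that this condition can fail despite LICQ and SSOC on the lower level. They restore it by lifting the lower-level inequalities. For (1.2), their lifted problem is

$$
\underset{x,y,z,w}{\text{minimize}}\ F(x,y)+p(w)\quad\text{subject to}\quad \nabla_yf(x,y)-z=0,\quad 0\le z\perp y-w\ge0.\tag{1.3}
$$

With $p(w)=\pi\|w\|_2^2$, MPCC-LICQ holds everywhere, but the penalty parameter $\pi$ must tend to infinity. With $p(w)=\pi\|w\|_1$ and $w\ge0$, the penalty is exact for large $\pi$, but MPCC-LICQ can fail at $w=0$.

One may hope that a better lifting or penalty keeps MPCC-LICQ and has local minimizers that approach only stationary points of $\phi$. We show that this is impossible, even if the lifting is tailored to the instance and $\phi$ is a convex function of two variables.

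The liftings we consider may change the objective and every constraint function smoothly. They keep the complementarity structure, and any added constraints involve only the new variables. We call a feasible point *forced* if every sufficiently close lifting with MPCC-LICQ has a local minimizer nearby. For each $k\ge7$ we construct a problem (1.1) with $n=2$ and convex $\phi$ that has $2^{k-5}$ forced nonstationary points. No problem (1.1) has more than $2^k$ forced points.

Spurious limits are known for particular methods. Augmented Lagrangian methods that keep the complementarity constraints in their subproblems are close relatives of (1.3). They have M-stationary limits under weak constraint qualifications [4, 6]. Birgin and Martínez [2] give examples in which such a method converges to a point that is not B-stationary, and they repair the method when the original problem satisfies MPCC-LICQ. Kalmoun [7] exhibits local minimizers of the gap penalty that tend to a strict local maximizer of a bilevel program. Those examples concern specified schemes, whereas ours defeats all liftings in our class at the same points.

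Levin, Kileel and Boumal [8] prove an obstruction for all smooth parametrizations of a set with a nonlinear tangent cone. It concerns spurious stationary points of the parametrized problem, which need not be local minimizers. Scholtes and Stöhr [12] show that MPCC-LICQ is generic. Our class includes plain perturbations of the data, so in our example every small perturbation that achieves MPCC-LICQ also creates exponentially many local minimizers.

Three devices in our constructions come from elsewhere. The cyclic matrix of Section 2.1 is of the type used by Morris [10] in the study of pivoting rules. Imitating a feedforward recursion by an energy with geometrically decreasing weights is an idea found in Xie and Seung [13]. The folding map of Section 3.2 is that of Ben-Tal and Nemirovski [1]; see [9] for the use of folding to replicate pieces of a function.

Section 2 defines forced points and gives a sufficient condition for them. Section 3 contains the main construction. Section 4 proves the upper bound and determines how much degeneracy is needed.

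## 2. Forced Points

We first fix terminology for a general MPCC with $C^1$ data,

$$
\underset{u}{\text{minimize}}\ F(u)\quad\text{subject to}\quad c(u)=0,\quad 0\le G(u)\perp H(u)\ge0.\tag{2.1}
$$

In (1.2) we have $u=(x,y,z)$, $G=z$ and $H=y$. The *active functions* at a feasible point are the constraint functions that vanish there. A pair $i$ is *biactive* if $G_i=H_i=0$. The *rank deficiency* is the number of active functions minus the rank of their gradients. *MPCC-LICQ* holds if the deficiency is zero.

A *lifting* of (2.1) is a problem

$$
\begin{array}{ll}
\underset{u,w}{\text{minimize}}&\tilde F(u,w)+p(w)\\
\text{subject to}&\tilde c(u,w)=0,\quad 0\le\tilde G(u,w)\perp\tilde H(u,w)\ge0,\quad w\in W.
\end{array}\tag{2.2}
$$

Here $w\in\mathbb R^q$ for any $q\ge0$. The nonempty set $W$ is given by finitely many equality, inequality or complementarity constraints on $w$. All functions are $C^1$.

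**Definition 2.1.** Let $U$ be a closed ball in the space of $u$. Problem (2.2) is a *$\delta$-lifting on $U$* if the following two conditions hold.

1. The penalty $p$ is bounded below on $W$, and $W_1=\{w\in W: p(w)\le\inf_Wp+1\}$ is compact.
2. On $U\times W_1$, the components of $\tilde F,\tilde c,\tilde G,\tilde H$ and their $u$-gradients differ from those of $F,c,G,H$ by at most $\delta$.

It is *regular* if MPCC-LICQ holds at all its feasible points in $U\times W_1$, the constraints defining $W$ included.

For example, (1.3) with $p=\pi\|w\|_2^2$ is a regular $\pi^{-1/2}$-lifting on every ball. More generally, take any $C^1$ data that reduce to the original data at $w=0$. Take $W=\mathbb R^q$ and $p=\pi p_0$, where $p_0$ is $C^1$ and coercive with unique minimizer $0$. On each ball this is a $\delta$-lifting with $\delta\to0$ as $\pi\to\infty$. The same holds for $p=\pi\|w\|_2^2+\lambda^Tw$ if also $\lambda/\pi\to0$. The case $q=0$ covers all $C^1$-small perturbations of the data.

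**Definition 2.2.** A feasible point $\bar u$ of (2.1) is *forced* if, for every closed ball $U$ centered at $\bar u$, there is a $\delta>0$ such that every regular $\delta$-lifting on $U$ has a local minimizer in $U\times W_1$.

It suffices to check small balls. The local minimizers in Definition 2.2 satisfy MPCC-LICQ and are therefore strongly stationary for the lifted problem [11].

### 2.1. A Motivating Example

With indices taken modulo 3, consider

$$
\begin{array}{ll}
\underset{x\in\mathbb R,\ y\in\mathbb R^3}{\text{minimize}}&x-2(y_1+y_2+y_3)\\
\text{subject to}&0\le G_i:=y_i+8y_{i+1}-x\ \perp\ y_i\ge0,\qquad i=1,2,3.
\end{array}\tag{2.3}
$$

For $x\le0$, feasibility means $y=0$. For $x>0$, no component of $y$ can vanish: $y_{i+1}=0$ would give $y_i=x$, then $y_{i-1}=0$, and then $y_{i+1}=x$. Hence $y_i=x/9$ for all $i$. The objective equals $x$ for $x\le0$ and $x/3$ for $x\ge0$, so there is no local minimizer.

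Now replace $G_i$ by $s_i=G_i-w_i$ and add $\pi\|w\|_2^2$ to the objective. With $t=1/(2\pi)$, the point

$$
x=t,\qquad y=(3t,0,0),\qquad s=(0,0,23t),\qquad w=(2t,-t,0)
$$

is feasible. Nearby feasible points have $s_1=y_3=0$ and $y_2,s_2\ge0$. In the coordinates $(x,y,s)$ the objective is convex. Its derivatives with respect to $x,y_1,s_3$ vanish at this point, and those with respect to $y_2,s_2$ equal $13$ and $1$. The point is therefore a local minimizer, and it tends to the origin as $\pi\to\infty$.

The cause is independent of this particular lifting. All descent from the origin lies in the branch $y=0$. If only one $y_j$ is allowed to leave zero, with $G_j=0$, then the objective has slope $-1$ in $x$. This creates a barrier in front of the descent branch. In (2.3) the barrier has width zero, because all three pairs switch at once. The next theorem shows that it cannot be removed under MPCC-LICQ.

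### 2.2. A Sufficient Condition

Let $\bar u$ be feasible for (2.1), and let $J$ be a nonempty set of biactive pairs. Let $b$ be the vector of all active functions at $\bar u$ other than $G_J$ and $H_J$. Put

$$
R=\{u\text{ feasible}: G_j(u)=0\text{ for some }j\in J\}.
$$

We use the following conditions, with gradients evaluated at $\bar u$.

- **(A1)** The point $\bar u$ is a strict local minimizer of $F$ on $R$.
- **(A2)** The point $\bar u$ is a limit of points of $R$ at which MPCC-LICQ holds.
- **(A3)** The Jacobian of $(b,H_J)$ has full row rank. Its kernel contains a vector $d^0$ with $\nabla F^Td^0<0$ and $\nabla G_j^Td^0>0$ for all $j\in J$.
- **(A4)** For each $j\in J$, the Jacobian of $(b,G_j,H_{J\setminus\{j\}})$ has full row rank. Its kernel contains a vector $d^j$ with $\nabla F^Td^j<0$ and $\nabla H_j^Td^j>0$.

The directions $d^j$ in (A4) need not be feasible for (2.1).

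**Theorem 2.1.** *If (A1)–(A4) hold, then $\bar u$ is forced but is not a local minimizer of (2.1).*

*Proof.* By (A3), there is a curve starting at $\bar u$ with tangent $d^0$ on which $b=0$ and $H_J=0$. It is initially feasible and decreases $F$. Thus $\bar u$ is not a local minimizer.

Choose $U$ so small that $\bar u$ is the only minimizer of $F$ on $R\cap U$. Consider any sequence of regular $\delta_\nu$-liftings on $U$ with $\delta_\nu\to0$. It suffices to show that they have local minimizers in $U\times W_1$ for all large $\nu$. We omit the index $\nu$ from the lifted data and normalize $\min_Wp=0$. Define the compact set

$$
R_\nu=\{(u,w)\in U\times W_1\text{ feasible for (2.2)}:\ \tilde G_j(u,w)=0\text{ for some }j\in J\}.
$$

*Step 1: minimizers over $R_\nu$ approach $\bar u$.* Let $u'\in R\cap\operatorname{int}U$ satisfy MPCC-LICQ, and fix $w$ at a minimizer of $p$. The functions active at $u'$ have a surjective Jacobian. Their $C^1$-small perturbations therefore have a common zero that tends to $u'$. The other constraint functions stay positive, so we obtain a point of $R_\nu$. By (A2), we conclude that $R_\nu\ne\emptyset$ for large $\nu$ and

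$$
\limsup_{\nu\to\infty}\ \min_{R_\nu}(\tilde F+p)\le F(\bar u).
$$

Let $(u_\nu,w_\nu)$ be any minimizer of $\tilde F+p$ over $R_\nu$. Every cluster point of $u_\nu$ lies in $R\cap U$ and has objective value at most $F(\bar u)$. Hence $u_\nu\to\bar u$ and $p(w_\nu)\to0$. For large $\nu$, the restrictions $u\in U$ and $p(w)\le1$ are inactive. So are the lifted versions of all functions that are inactive at $\bar u$.

*Step 2: for large $\nu$, we have $\tilde H_j(u_\nu,w_\nu)>0$ for some $j\in J$.* Suppose not. Along a subsequence, $\tilde H_J=0$ at $(u_\nu,w_\nu)$, and

$$
Z=\{j\in J:\tilde G_j(u_\nu,w_\nu)=0\}
$$

is a fixed nonempty set.

By MPCC-LICQ, the active functions of (2.2) form part of a local coordinate system. Nearby points at which they all vanish belong to $R_\nu$. Thus

$$
\nabla(\tilde F+p)=\sum_{a\text{ active}}\lambda_a\nabla a\qquad\text{at }(u_\nu,w_\nu).\tag{2.4}
$$

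Moreover, $\lambda_a\ge0$ whenever increasing $a$, with the other active functions held at zero, stays in $R_\nu$.

Suppose first that $|Z|\ge2$. Increasing a single $\tilde G_j$ with $j\in Z$ preserves feasibility and leaves another component of $\tilde G_Z$ at zero. Hence $\lambda_{\tilde G_j}\ge0$ for all $j\in Z$. By the rank condition in (A3), there are vectors $d_\nu\to d^0$ in the kernel of the $u$-Jacobian of $(\tilde b,\tilde H_J)$ at $(u_\nu,w_\nu)$. Multiply (2.4) by $(d_\nu,0)$. The terms from $p$ and $W$ vanish, and for large $\nu$ we get

$$
\nabla_u\tilde F^Td_\nu=\sum_{j\in Z}\lambda_{\tilde G_j}\nabla_u\tilde G_j^Td_\nu\ge0.
$$

The left side tends to $\nabla F^Td^0<0$, a contradiction.

Suppose next that $Z=\{j\}$. Increasing $\tilde H_j$ stays in $R_\nu$, so $\lambda_{\tilde H_j}\ge0$. By (A4), there are vectors $d_\nu\to d^j$ in the kernel of the $u$-Jacobian of $(\tilde b,\tilde G_j,\tilde H_{J\setminus\{j\}})$. Now (2.4) gives

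$$
\nabla_u\tilde F^Td_\nu=\lambda_{\tilde H_j}\nabla_u\tilde H_j^Td_\nu\ge0
$$

for large $\nu$. This contradicts $\nabla F^Td^j<0$.

*Step 3: conclusion.* Take $j$ as in Step 2. Every feasible point near $(u_\nu,w_\nu)$ has $\tilde H_j>0$, hence $\tilde G_j=0$, and so belongs to $R_\nu$. Therefore $(u_\nu,w_\nu)$ is a local minimizer of (2.2). □

**Remark 2.1.** These minimizers do not lie on plateaus with an exit. For large $\nu$, the proof shows that the whole compact set of minimizers over $R_\nu$ lies in the interior of $R_\nu$ relative to the feasible set. Every continuous feasible path that leaves this set must therefore pass through larger objective values.

For affine data, the conditions survive perturbations that preserve the active set.

**Lemma 2.1.** *Let the data of (2.1) be affine, and let (A1)–(A4) hold at $\bar u$. Consider a second affine MPCC of the same dimensions whose gradients are sufficiently close to those of the first. Then (A1)–(A4) hold, with the same $J$, at each of its feasible points with the same active set as $\bar u$.*

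*Proof.* Near $\bar u$ we have $R=\bar u+\Gamma$, where the closed cone $\Gamma$ depends only on the active gradients. Condition (A1) says that $\nabla F^Td>0$ for all unit vectors $d\in\Gamma$. If it failed along a sequence of perturbed problems, a limit of violating unit vectors would violate it for the given problem.

Condition (A2) says that, for some $d\in\Gamma$, the active gradients orthogonal to $d$ are linearly independent. Thus each of (A2)–(A4) asks for vectors that satisfy a homogeneous linear system of full row rank and finitely many strict inequalities. Such vectors persist under small perturbations. □

### 2.3. The Motivating Example Revisited

In (2.3), take $\bar u=0$ and $J=\{1,2,3\}$. The set $R$ is the ray $y_i=x/9\ge0$. On this ray $F=x/3$, and MPCC-LICQ holds for $x>0$. This gives (A1) and (A2).

Let $e_j$ denote the $j$th unit vector. Conditions (A3) and (A4) hold with $d^0=(-1,0)$ and $d^j=(1,e_j)$. Hence the origin is forced.

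### 2.4. From Recursions to Bilevel Programs

The matrix in (2.3) is not symmetric, so that example is not of the form (1.2). We now describe a way to obtain bilevel examples.

A *recursion* is a list of affine functions $\ell_i(x,y_1,\dots,y_{i-1})$, $i=1,\dots,k$. Let $L_{ji}$ be the coefficient of $y_i$ in $\ell_j$, and define the residuals $r_i=y_i-\ell_i$. For $\varepsilon>0$, put

$$
f_\varepsilon(x,y)=\frac12\sum_{i=1}^k\varepsilon^ir_i^2.\tag{2.5}
$$

This function is strongly convex in $y$, because $y\mapsto r$ has a unit triangular Jacobian. After dividing the $i$th multiplier and the $i$th equation by $\varepsilon^i$, the constraints of (1.2) become

$$
z_i=r_i-\sum_{j>i}\varepsilon^{j-i}L_{ji}r_j\quad(i=1,\dots,k),\qquad 0\le z\perp y\ge0.\tag{2.6}
$$

The rescaling does not affect (A1)–(A4). System (2.6) also makes sense for $\varepsilon=0$, where it says that $y_i=\max(0,\ell_i)$. It has a unique solution for each $x$ and each $\varepsilon\ge0$. Given an affine $F$, we denote the reduced objective by $\phi_\varepsilon$.

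The coefficient matrix of $y$ in (2.6) has positive principal minors. Indeed, it is unit triangular for $\varepsilon=0$, and a positive row scaling of a positive definite matrix for $\varepsilon>0$. In particular, MPCC-LICQ holds wherever no pair is biactive.

For a *pattern* $B\subset\{1,\dots,k\}$, set $z_i=0$ for $i\in B$ and $y_i=0$ for $i\notin B$. The equations in (2.6) determine the remaining $k$ components as affine functions of $x$. The *cell* $C^B_\varepsilon$ is the polyhedron on which these $k$ functions are nonnegative. On it, $\phi_\varepsilon$ equals the affine function $\phi^B_\varepsilon$ obtained by substitution. All coefficients are continuous in $\varepsilon\ge0$. The finitely many closed cells cover the space, so $\phi_\varepsilon$ is continuous.

**Lemma 2.2.** *Let $n=2$, and let $\mathcal B$ be a family of patterns with the following properties.*

*(a) For all small $\varepsilon\ge0$, the cells $C^B_\varepsilon$ with $B\in\mathcal B$ cover the plane.*

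*(b) For each $B\in\mathcal B$, there is a point $x_B$ at which the inequalities defining $C^B_0$ are strict and $\phi_0^B(x_B)>\phi_0^{B'}(x_B)$ for all $B'\in\mathcal B\setminus\{B\}$.*

*Then $\phi_\varepsilon=\max_{B\in\mathcal B}\phi_\varepsilon^B$ for all small $\varepsilon\ge0$. In particular, $\phi_\varepsilon$ is convex.*

*Proof.* The strict inequalities in (b) persist for small $\varepsilon$. No function defining one of these cells vanishes identically, so all are positive in the interior of their cell. Uniqueness of the solution of (2.6) then shows that the cells have disjoint interiors.

Suppose that the cells of $B$ and $B'$ share a segment. They lie on opposite sides of the line through it. The function $\phi^B_\varepsilon-\phi^{B'}_\varepsilon$ vanishes on that line and is positive at $x_B$. Hence $\phi_\varepsilon=\max(\phi^B_\varepsilon,\phi^{B'}_\varepsilon)$ on the union of the two cells.

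It follows that $\phi_\varepsilon$ is convex along every line that avoids the vertices of the cells and contains no edge. By continuity it is convex on the plane. A convex function majorizes each affine function with which it agrees on an open set, and the formula follows. □

## 3. Exponentially Many Forced Points

We can now state the main result.

**Theorem 3.1.** *For every $k\ge7$ there is a bilevel program (1.1) with $n=2$ and $k$ lower-level variables such that*

1. *the reduced objective is convex and attains a minimum value of at most $-1/2$;*
2. *the MPCC (1.2) has $2^{k-5}$ distinct forced points, all with objective value $0$.*

Since $\phi$ is convex, $0\notin\partial\phi$ at each of these points. Taking disjoint small balls around them gives the following consequence.

**Corollary 3.1.** *For the program of Theorem 3.1, let $U$ be a closed ball containing these points in its interior. There is a $\delta>0$ such that every regular $\delta$-lifting on $U$ has at least $2^{k-5}$ local minimizers whose $x$-components satisfy $\phi(x)\ge\min\phi+1/4$.*

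We first construct a convex example with one forced point, and then replicate that point.

### 3.1. One Forced Point

For an input $\xi\in\mathbb R^2$, put

$$
\begin{aligned}
P_1&=2\xi_1-\xi_2-8y_1+12y_2+y_3-14y_4,\\
P_2&=2\xi_2-\xi_1-8y_2+12y_1+y_4-14y_3.
\end{aligned}
$$

Consider the recursion and objective

$$
\begin{aligned}
\ell_1&=\xi_1,&\qquad \ell_3&=3\xi_1-\xi_2+9y_1-11y_2,\\
\ell_2&=\xi_2,& \ell_4&=3\xi_2-\xi_1+9y_2-11y_1,\\
\ell_5&=P_1-P_2,& F&=P_2+y_5.
\end{aligned}\tag{3.1}
$$

At $\varepsilon=0$, the reduced objective is $\psi(\xi)=\max(P_1,P_2)$, evaluated at $y_i=\max(0,\ell_i)$. Let

$$
\mathcal G=\{(2,-1),(5,-2),(6,-2),(6,-1),(-1,6),(-2,6),(-2,5),(-1,2)\}.
$$

**Lemma 3.1.** *The recursion (3.1) has the following properties.*

*(i) We have $\psi(\xi)=\max_{g\in\mathcal G}g^T\xi$. Each $g\in\mathcal G$ is the gradient on one of eight sectors. These sectors are cells, and no $\ell_i$ vanishes in their interiors.*

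*(ii) For all small $\varepsilon\ge0$, the cells of the same eight patterns cover the plane.*

*(iii) For $\varepsilon=0$, conditions (A1)–(A4) hold at the origin with $J=\{1,2,3,4\}$.*

*Proof.* (i) Direct evaluation gives the following values.

| $\xi$ | $\ell_1$ | $\ell_2$ | $\ell_3$ | $\ell_4$ | $\ell_5$ | $\psi$ |
|---|---|---|---|---|---|---|
| $(-1,-1)$ | $-1$ | $-1$ | $-2$ | $-2$ | $0$ | $-1$ |
| $(-1,-3)$ | $-1$ | $-3$ | $0$ | $-8$ | $6$ | $1$ |
| $(0,-1)$ | $0$ | $-1$ | $1$ | $-3$ | $18$ | $2$ |
| $(1,0)$ | $1$ | $0$ | $12$ | $-12$ | $163$ | $6$ |
| $(1,1)$ | $1$ | $1$ | $0$ | $0$ | $0$ | $5$ |

Swapping $\xi_1$ and $\xi_2$ exchanges $\ell_1$ with $\ell_2$ and $\ell_3$ with $\ell_4$. It negates $\ell_5$ and preserves $\psi$. The listed rays and their mirror images divide the plane into eight sectors.

No $\ell_i$ takes opposite signs on two consecutive rays, and none vanishes on both. Nonnegative combinations of the solutions on two consecutive rays therefore solve (2.6), and all $\ell_i$ are nonzero between the rays. In counterclockwise order from $(-1,-1)$, the patterns are

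$$
\{5\},\ \{3,5\},\ \{1,3,5\},\ \{1,2,3,5\},\ \{1,2,4\},\ \{2,4\},\ \{4\},\ \emptyset.
$$

Linear interpolation gives the gradients in $\mathcal G$, in the order listed. On each ray, the tabulated value of $\psi$ equals $\max_{g\in\mathcal G}g^T\xi$. Thus $\psi$ majorizes every $g^T\xi$ on every sector, which proves (i).

(ii) On each ray other than $(1,1)$, exactly one $\ell_i$ vanishes, and it is a nonzero linear function on an adjacent sector. The active gradients are therefore independent. Hence the feasible ray persists for small $\varepsilon$, with the same zero components of $(y,z)$.

On the ray $(1,1)$, all five residuals vanish. This solution satisfies (2.6) for every $\varepsilon$.

The eight perturbed rays still divide the plane into eight sectors. Nonnegative combinations of consecutive solutions solve (2.6) with the same patterns as before.

(iii) We have $z_j=0$ exactly when $\ell_j\ge0$. So $R$ lies over the six closed sectors that do not contain the ray $(-1,-1)$. On these sectors $\psi$ is positive except at the origin, which gives (A1). No pair is biactive in their interiors, which gives (A2).

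The systems in (A3) and (A4) each have 11 equations in 12 unknowns. We show that their solution spaces are lines, which proves the rank conditions. Each system contains $y_5=z_5=0$, and hence

$$
0=\ell_5=3(\xi_1-\xi_2)-20(y_1-y_2)+15(y_3-y_4).
$$

In each case $z=y-\ell$ is determined by $(\xi,y)$.

- In (A3), $y=0$, and the equation is $\xi_1=\xi_2$. The choice $\xi=(-1,-1)$ gives $z_J=(1,1,2,2)$ and $F=-1$.
- In (A4) with $j=1$, we have $y_1=\xi_1$, and the other $y_i$ vanish. The equation is $17\xi_1+3\xi_2=0$. The choice $\xi=(3,-17)$ gives $y_1=3$ and $F=-1$.
- In (A4) with $j=3$, we have $y_3=3\xi_1-\xi_2$, and the other $y_i$ vanish. The equation is $8\xi_1=3\xi_2$. The choice $\xi=(3,8)$ gives $y_3=1$ and $F=-1$.

The cases $j=2$ and $j=4$ follow by symmetry. □

### 3.2. Folding the Plane

Let $N=k-5\ge2$ and $\theta_i=2^{-i}\cdot180^\circ$. Let $Q_i$ be the clockwise rotation by $\theta_i$. Starting from $v^0=x\in\mathbb R^2$, define the first $N$ steps of a recursion by

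$$
\ell_i=v^{i-1}_2,\qquad v^i=Q_i\begin{pmatrix}v_1^{i-1}\\2y_i-v_2^{i-1}\end{pmatrix},\qquad i=1,\dots,N.\tag{3.2}
$$

The last five steps and the objective are those of (3.1), with indices shifted by $N$ and with input

$$
\xi=E(v^N-e_1),\qquad E=\begin{pmatrix}1&2^{-N}\\1&-2^{-N}\end{pmatrix}.\tag{3.3}
$$

We show that the associated bilevel program, with lower-level objective (2.5), has the required properties for all small $\varepsilon>0$.

*Proof of Theorem 3.1.*

*Step 1: the folding map.* At $\varepsilon=0$ we have $2y_i-v_2^{i-1}=|v_2^{i-1}|$. Write $V(x)=v^N$ in this case. Let $K_i$ be the cone of vectors whose angle with $e_1$ is at most $\theta_i$, so that $K_0=\mathbb R^2$. Step $i$ of (3.2) maps both the upper and the lower half of $K_{i-1}$ isometrically onto $K_i$.

The plane therefore splits into $2^N$ sectors $S_\sigma$, one for each pattern $\sigma\subset\{1,\dots,N\}$. None of $\ell_1,\dots,\ell_N$ vanishes in the interior of a sector. On $S_\sigma$ we have $V(x)=V_\sigma x$, where $V_\sigma$ is orthogonal and maps $S_\sigma$ onto $K_N$.

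The map $V$ preserves norms and is 1-Lipschitz. For $a\in K_N$ we have $a=V(V_\sigma^Ta)$, so $\|a-V(x)\|\le\|V_\sigma^Ta-x\|$. Squaring gives $a^TV(x)\ge a^TV_\sigma x$, with equality on $S_\sigma$. Thus

$$
a^TV(x)=\max_\sigma a^TV_\sigma x\qquad(a\in K_N).\tag{3.4}
$$

*Step 2: convexity.* Every $g\in\mathcal G$ satisfies $g_1+g_2>0$ and $|g_1-g_2|\le3(g_1+g_2)$. The angle between $E^Tg$ and $e_1$ is therefore at most $3\cdot2^{-N}$ radians, which is less than $\theta_N$. Hence $E^Tg\in\operatorname{int}K_N$. By Lemma 3.1(i) and (3.4),

$$
\phi_0(x)=\max_{\sigma,\ g\in\mathcal G}\ (E^Tg)^T(V_\sigma x-e_1).\tag{3.5}
$$

The affine functions in (3.5) are distinct. Indeed, the gradient $V_\sigma^TE^Tg$ lies in the interior of $S_\sigma$, so it determines $\sigma$ and then $g$.

Let $\mathcal B$ consist of all combinations of a pattern $\sigma$ with one of the eight patterns of Lemma 3.1. We check the hypotheses of Lemma 2.2.

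The last five equations of (2.6) involve only the last five residuals. They are exactly the equations belonging to (3.1) with input $\xi$. Lemma 3.1(ii) therefore gives (a).

The point $x_\sigma=V_\sigma^Te_1$ lies in the interior of $S_\sigma$. Near it, $x\mapsto\xi$ is an invertible affine map that vanishes at $x_\sigma$. We can thus choose $x_B$ near $x_\sigma$ with $\xi$ in the interior of any prescribed sector of Lemma 3.1. The inequalities defining $C_0^B$ are strict at $x_B$. The function $\phi_0^B$ attains the maximum in (3.5) throughout a neighborhood of $x_B$. Since the affine functions are distinct, no other one attains it at $x_B$. This gives (b).

By Lemma 2.2, $\phi_\varepsilon$ is convex for small $\varepsilon$, and

$$
\sup_x\frac{|\phi_\varepsilon(x)-\phi_0(x)|}{1+\|x\|}\to0\qquad(\varepsilon\to0).\tag{3.6}
$$

Averaging the gradients $(2,-1)$ and $(-1,2)$ shows that $\psi(\xi)\ge(\xi_1+\xi_2)/2$. Since $\theta_N\le45^\circ$, we obtain

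$$
\phi_0(x)\ge e_1^TV(x)-1\ge\|x\|/\sqrt2-1,\qquad \phi_0(0)=\psi(-1,-1)=-1.
$$

By (3.6), $\phi_\varepsilon$ is coercive and $\phi_\varepsilon(0)\le-1/2$ for small $\varepsilon$. This proves the first assertion.

*Step 3: forced points.* Fix $\sigma$, and consider the feasible point over $x_\sigma$ at $\varepsilon=0$. Exactly the last five pairs are biactive. The first $N$ equations and the active members of the first $N$ pairs are $2N$ independent equations. They determine $(y_i,z_i)_{i\le N}$ in terms of $x$. After eliminating these variables and using $\xi$ in place of $x$, the problem is locally that of (3.1) at the origin. By Lemma 3.1(iii), conditions (A1)–(A4) hold with $J=\{N+1,\dots,N+4\}$.

We next find a feasible point with the same active set for $\varepsilon>0$. Solve the equations of (2.6) for the recursion (3.2) alone, with pattern $\sigma$. This makes $\xi$ an affine function of $x$ whose coefficients are continuous in $\varepsilon$. It is invertible at $\varepsilon=0$, so it has a zero $x_\sigma(\varepsilon)$ that tends to $x_\sigma$. For small $\varepsilon$, each of the first $N$ pairs keeps its positive member at this zero.

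Set the last five components of $y$ and $z$ to zero. Since $\xi=0$, the last five residuals vanish. They contribute nothing to the first $N$ equations, and so the full system (2.6) holds.

This point has the required active set and has $F=0$. By Lemma 2.1 and Theorem 2.1, it is forced for small $\varepsilon>0$. Different patterns $\sigma$ give different active sets, so we obtain $2^N=2^{k-5}$ distinct forced points. □

## 4. Sharpness

### 4.1. The Number of Forced Points

A slight modification of the lifting in [5] shows that the count in Theorem 3.1 is optimal up to a factor of 32.

**Proposition 4.1.** *For every program (1.1), the MPCC (1.2) has at most $2^k$ forced points.*

*Proof.* Use (1.3) with $p=\pi\|w\|_2^2$, and add $\|(x,y,z)\|_2^2/\pi$ to the objective. The Jacobian of $(\nabla_yf-z,\ z,\ y-w)$ with respect to $(y,z,w)$ is nonsingular. For any ball and any $\delta>0$, this problem is therefore a regular $\delta$-lifting once $\pi$ is large.

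Its objective is strictly convex, and its feasible set is a union of $2^k$ polyhedra. Hence it has at most $2^k$ local minimizers. If there were $2^k+1$ forced points, disjoint balls around them would give a contradiction. □

**Remark 4.1.** Regularity cannot be dropped from Corollary 3.1. The lower-level solution in (1.3) is continuous and piecewise affine in $(x,w)$, and hence globally Lipschitz. Take $p=\pi\|w\|_1$ and $w\ge0$, with $\pi$ larger than the $\ell_1$-Lipschitz constant of $F(x,y(x,w))$ in $w$. By the usual exact penalty argument, shrinking a nonzero $w$ toward zero decreases the objective. Every local minimizer thus has $w=0$, and it solves (1.1) globally if $\phi$ is convex.

The $\ell_1$ variant of [5] therefore has no spurious local minimizers on our example. By Corollary 3.1, every sufficiently close lifting with this property must violate MPCC-LICQ.

### 4.2. The Rank Deficiency

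Finally, we determine how badly MPCC-LICQ must fail before a point other than a local minimizer can be forced.

**Theorem 4.1.**

*(i) Let the data of (2.1) be affine. Every forced point with rank deficiency at most one is a local minimizer.*

*(ii) There is a program (1.1) with $n=2$ and $k=4$ whose MPCC has a forced point of rank deficiency two that is not a local minimizer. No convexity of its reduced objective is asserted.*

*Proof.* (i) Let $\bar u$ be feasible, have deficiency at most one, and not be a local minimizer. Choose a closed ball $U$ around it on which all functions inactive at $\bar u$ are positive. We construct regular $\delta$-liftings on $U$, with $\delta$ arbitrarily small, that have no local minimizer with $u\in U$.

Let $a$ be the vector of active functions at $\bar u$. If the deficiency is one, choose a unit vector $\gamma$ with $\gamma^Ta\equiv0$, and put $\tilde a=a+\gamma w$ with $w\in\mathbb R$. Then $w=\gamma^T\tilde a$. If the deficiency is zero, put $\gamma=0$ and $\tilde a=a$, use no lifting variable, and read $w=0$ below. Leave the inactive functions unchanged. In both cases $\tilde a$ is a surjective affine map, so the lifting is regular on $U$.

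Suppose that $\nabla F$ is not in the span of the active gradients. Then some direction decreases $F$ and fixes $\tilde a$ and $w$. The choice $\tilde F=F$ and $p=\pi w^2$ suffices.

Otherwise $F=F(\bar u)+\lambda^Ta$ for some $\lambda$. Choose a feasible $u^0\in U$ with $F(u^0)<F(\bar u)$, and put $t^0=a(u^0)$. Then

$$
\gamma^Tt^0=0,\qquad\lambda^Tt^0<0.\tag{4.1}
$$

Perturb $\lambda$ arbitrarily little, keeping (4.1), so that all $\lambda_i$ are nonzero and the numbers $s_i=-\lambda_i/\gamma_i$, for $\gamma_i\ne0$, are distinct. Set

$$
\tilde F=F(\bar u)+\lambda^T\tilde a,\qquad p(w)=\tau w+\pi w^2.
$$

We will choose $\tau$ independently of $\pi$. Taking first the perturbation small and then $\pi$ large makes $\delta$ as small as we wish.

Let $I$ index the components of $a$ that belong to biactive pairs, and let $i'$ denote the partner of $i\in I$. In terms of $t=\tilde a$, the constraints near $U$ are

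$$
t_i=0\quad(i\notin I),\qquad t_i\ge0,\quad t_it_{i'}=0\quad(i\in I).
$$

Up to a constant, the objective is $\lambda^Tt+p(\gamma^Tt)$. Its gradient is $\mu(s)=\lambda+s\gamma$, where $s=\tau+2\pi w$. Since $\tilde a$ is an open map, a local minimizer with $u\in U$ gives a local minimizer $t$ of this problem.

By (4.1), $t\ne0$. If $t_i>0$, then $\mu_i(s)=0$. By the choice of $\lambda$, exactly one component $t_i$ is positive, and it has $\gamma_i\ne0$ and $s=s_i$. All other pairs in $I$ are biactive, so

$$
\mu_j(s_i)\ge0\qquad\text{for all }j\in I\setminus\{i'\}.\tag{4.2}
$$

Moreover,

$$
\gamma_i(s_i-\tau)=2\pi\gamma_i^2t_i>0.\tag{4.3}
$$

Call $i\in I$ *admissible* if $\gamma_i\ne0$ and (4.2) holds. This notion does not depend on $\tau$ or $\pi$. Let $i$ and $j$ be admissible with $\gamma_i>0>\gamma_j$. We claim that $s_i\le s_j$.

If not, then $\mu_j(s_i)=\gamma_j(s_i-s_j)<0$, so $j=i'$. One of $t_i^0$ and $t_j^0$ therefore vanishes. If $t_j^0=0$, then $\lambda^Tt^0=\mu(s_i)^Tt^0\ge0$ by (4.2). If $t_i^0=0$, the same argument applies with $s_j$. Both cases contradict (4.1), which proves the claim.

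We can thus choose $\tau$ with $\gamma_i(s_i-\tau)\le0$ for every admissible $i$. Then (4.3) is impossible, and $\bar u$ is not forced.

(ii) We embed the motivating example in a recursion. Put $\zeta=x_1+8y_2$ and

$$
\ell_1=x_1,\qquad\ell_2=x_2,\qquad\ell_3=\zeta-8y_1,\qquad\ell_4=\zeta-8y_3-x_2,
$$

$$
F=\zeta-2(y_1+y_2+y_3)+\kappa(2y_4-\ell_4).
$$

Take $\varepsilon=0$, $\bar u=0$ and $J=\{1,2,3\}$. The six equations $b=0$ are $z=y-\ell$ and $y_4=z_4=0$. They define a four-dimensional subspace of $\mathbb R^{10}$ with coordinates $(\zeta,y_1,y_2,y_3)$. On this subspace, $z_i=y_i+8y_{i+1}-\zeta$ for $i\in J$, with indices modulo 3, and the problem is (2.3). Conditions (A3) and (A4) follow from Section 2.3.

At feasible points, $2y_4-\ell_4=|\ell_4|$. The intersection of $R$ with the unit sphere is compact. On it, $\zeta-2(y_1+y_2+y_3)$ is positive wherever $\ell_4=0$, again by Section 2.3. Hence (A1) holds for large $\kappa$.

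At $x=(1,-1)$ we have $\ell=(1,-1,-7,2)$. The corresponding ray lies in $R$ and has no biactive pair, which gives (A2). At the origin there are 12 active functions, and their gradients span $\mathbb R^{10}$.

For small $\varepsilon>0$, the origin remains feasible with the same active set and the same rank. Lemma 2.1 and Theorem 2.1 complete the proof. □

## 5. Conclusion

Restoring MPCC-LICQ can turn a convex problem in two variables into one with exponentially many spurious local minimizers. Within the class of Definition 2.1, no choice of lifting variables or smooth penalty prevents this once the lifted problem is close enough to the original one. For $k\ge7$, the largest number of forced nonstationary points of a program (1.1) with convex reduced objective lies between $2^{k-5}$ and $2^k$. For affine MPCCs, forced points other than local minimizers first appear at rank deficiency two.

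The results concern the existence of local minimizers and do not say how often a given solver reaches them. The lower-level Hessians in our construction are ill-conditioned, and we have not estimated how $\delta$ depends on $k$. Reformulations that smooth or relax the complementarity conditions, or that add constraints coupling old and new variables, lie outside our class. We do not know whether a program (1.1) can have a forced nonstationary point when $n=1$ or when its reduced objective is smooth.
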